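\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\id}{\mathrm{id}}
\newcommand{\N}{\mathcal N}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\sy}[1]{\mathsf{#1}}

\begin{document}

\title{The reliability function of a quantum channel can jump at capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct finite-dimensional memoryless channels that carry qubits at exactly their quantum capacity $Q$ with exponentially small error, although their zero-error capacity is at most $\eta Q$ for any prescribed $\eta>0$. The optimal error exponent is finite and nearly constant on $[\eta Q,Q]$, and then jumps to zero. Near capacity it therefore exceeds the regularized Petz--R\'enyi random-coding exponent by an unbounded factor. More generally, with the rate measured in units of capacity, every continuous nonincreasing function $[0,1]\to[0,\infty)$ is a limit of quantum reliability functions, uniformly away from rate zero.
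\end{abstract}

\maketitle

\section{Introduction}

A quantum code lets Alice and Bob establish entanglement through many uses of a noisy channel. The quantum capacity $Q$ is the supremum of the rates at which the error can vanish, and it equals the regularized coherent information \cite{Lloyd,Shor,Devetak}. The reliability function $E(r)$ is the best exponent of the error at rate $r$. One expects the exponent to shrink to zero as the rate approaches capacity. For classical discrete memoryless channels this is a theorem: by the straight-line bound of Shannon, Gallager, and Berlekamp \cite{SGB}, a reliability function that is finite at some rate below capacity must vanish at capacity. This paper shows that unassisted quantum communication obeys no such law.

Early exponents for quantum communication came from stabilizer codes \cite{Hamada,Barg}. For general channels, Berta, Cheng, and Yao \cite{BCY} used decoupling to prove
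\begin{equation}\label{eq:rc}
 E(r)\geq E_{\rm rc}(r):=\sup_{\alpha\in[1/2,1)}\frac{1-\alpha}{\alpha}\,(Q_\alpha-r),
\end{equation}
where $Q_\alpha$ is the Petz--R\'enyi coherent information per use, optimized over inputs to blocks of every length. Cheng \cite{Cheng} obtained \eqref{eq:rc} with explicit decoders by treating entanglement recovery as discrimination of Weyl rotations. That paper also gives a hypothesis-testing bound, found independently by Can and Wilde \cite{CW}.

Matching converses are known for special channels. The exponent \eqref{eq:rc} is exact at high rates for generalized dephasing channels \cite{BCY}, and Mao and Fang \cite{MF} determined the high-rate reliability function of erasure channels of prime dimension. Above capacity, the fidelity decays exponentially for every finite-dimensional channel \cite{CT}. At capacity itself, \eqref{eq:rc} gives nothing, because $Q_\alpha\leq Q$ forces $E_{\rm rc}(r)\leq Q-r$ for $r\leq Q$. A noiseless channel has $E(Q)=\infty$, but we know of no earlier channel with $0<E(Q)<\infty$.

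In this paper, we construct such channels. For every $\lambda>0$ and $\eta\in(0,1)$, Theorem~\ref{thm:jump} gives a finite-dimensional channel with
\begin{equation}\label{eq:intro}
 (1-\eta)\lambda\leq E(r)\leq\lambda,
 \qquad
 E_{\rm rc}(r)\leq\frac\lambda2\cdot\frac{1-r/Q}{1-\eta},
 \qquad \eta Q\leq r\leq Q .
\end{equation}
Its $n$ uses carry exactly $nQ$ qubits with exponentially small error, while one more qubit in the whole block forces an error of at least $1/4$. The ratio $E/E_{\rm rc}$ is unbounded on this single channel, and admitting all orders $\alpha\in(0,1)$ in \eqref{eq:rc} does not change that. Theorem~\ref{thm:shape} replaces the constant $\lambda$ by any continuous nonincreasing function of $r/Q$ with values in $[0,\infty)$. Thus, up to uniform approximation away from rate zero, monotonicity is the only restriction on the continuous profiles of quantum reliability functions.

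The mechanism is a discrimination problem. Each channel use has a data input and an auxiliary input, which we call the \emph{meter}. The meter is antidegradable, so the capacity cannot exceed the size of the data. Some uses are hit by a random Weyl error on data and meter together. Alice sends the data unencoded and entangles the meters of different uses along an expander graph. From each edge Bob reads one linear equation on the error labels. These equations identify all the errors unless nearly every use is hit. If every use is hit, there are too few equations, and we prove that no code retains more than a small fraction of the rate.

Several ingredients come from earlier work. Noise that is hidden by a random basis but can be undone with entanglement underlies the retrocorrectable channels of \cite{BDSS} and the random phase coupling channels of Smith and Smolin \cite{SS}, whose purity method we adapt. Assistance by symmetric channels of zero capacity is due to \cite{SSW,SY}. Switched channels, with auxiliary systems spread over several uses, appear in \cite{CEMOPS}. Our linear equations define a Tanner code on an expander \cite{Tanner,SipSpi}. What is new is that the meters correct a linear number of errors at no cost in rate, and that a hierarchy of meter sizes lets us prescribe the exponent separately at different rates.

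Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the theorems and gives the channel, the code, and the converses. Section~\ref{sec:testing} treats the hypothesis-testing bound, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app} contains an expansion estimate and a collision estimate.

\section{Entanglement generation and reliability}\label{sec:prelim}

Hilbert spaces have finite dimension, logarithms have base two, and $h$ is the binary entropy. A code of rank $d$ for $n$ uses of $\N_{\sy A\to\sy B}$ consists of a state $\psi_{\sy M\sy A^n}$ and a channel $\mathcal D_{\sy B^n\to\widehat{\sy M}}$, with $|\sy M|=|\widehat{\sy M}|=d$. Its error is
\[
 \Tr\bigl[(I-\Phi_{\sy M\widehat{\sy M}})\,(\id_{\sy M}\otimes\mathcal D\circ\N^{\otimes n})(\psi)\bigr],
\]
where $\Phi$ is the standard maximally entangled state. By linearity, pure preparations are as good as mixed ones. Let $\varepsilon_n(d)$ be the infimum of the error over codes of rank at least $d$, and set
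\[
 E(r)=\liminf_{n\to\infty}-\frac1n\log\varepsilon_n(2^{nr}).
\]
This function is nonincreasing. All our upper bounds on it also hold with the limit superior.

Write $I(\sy R\rangle\sy B)=-H(\sy R|\sy B)$. The capacity $Q(\N)$ is the supremum of $\frac1nI(\sy R\rangle\sy B^n)$ over $n$ and over inputs $\phi_{\sy R\sy A^n}$. Data processing under the decoder and the test $\{\Phi,I-\Phi\}$ gives the usual weak converse: a code of rank $d$ and error $\varepsilon$ satisfies
\begin{equation}\label{eq:weak}
 (1-2\varepsilon)\log d\leq nQ(\N)+1 .
\end{equation}

For $\alpha\in(0,1)$ we always write $s=(1-\alpha)/\alpha$. The Petz--R\'enyi coherent information is defined by
\[
 2^{-sI_\alpha(\sy R\rangle\sy B)_\rho}=\Tr\bigl[(\Tr_{\sy R}\rho_{\sy{RB}}^\alpha)^{1/\alpha}\bigr].
\]
It equals $\min_\sigma D_\alpha(\rho_{\sy{RB}}\|I_{\sy R}\otimes\sigma_{\sy B})$ for the Petz divergence $D_\alpha$ \cite{SW}, so $I_\alpha\leq I$. If $\sy B$ contains a classical label $x$, with probabilities $p_x$ and conditional states $\rho^x$, then
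\begin{equation}\label{eq:flag}
 I(\sy R\rangle\sy B)_\rho=\sum_xp_xI(\sy R\rangle\sy B)_{\rho^x},
 \qquad
 2^{-sI_\alpha(\sy R\rangle\sy B)_\rho}\geq\sum_xp_x2^{-sI(\sy R\rangle\sy B)_{\rho^x}} .
\end{equation}
The second relation follows by evaluating the definition block by block and using $I_\alpha\leq I$.

Let $Q_\alpha$ be the supremum of $\frac1nI_\alpha(\sy R\rangle\sy B^n)$ over $n$ and all inputs. Besides \eqref{eq:rc}, we consider the sphere-packing expression
\[
 E_{\rm sp}(r)=\sup_{\alpha\in(0,1)}s\,(Q_\alpha-r)\ \geq\ E_{\rm rc}(r).
\]

\section{Error analysis at and below capacity}\label{sec:main}

\begin{theorem}[A finite jump at capacity]\label{thm:jump}
For every $\lambda>0$ and $\eta\in(0,1)$ there is a finite-dimensional channel, with capacity $Q>0$ and $2^Q$ an integer, such that
\begin{align}
 (1-\eta)\lambda\leq E(r)&\leq\lambda &&\text{for }\eta Q\leq r\leq Q,\label{eq:jump}\\
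 \varepsilon_n(2^{nQ+1})&\geq\tfrac14 &&\text{for every }n\geq1,\label{eq:onemore}\\
 E_{\rm rc}(r)\leq E_{\rm sp}(r)&\leq\frac\lambda2\cdot\frac{1-r/Q}{1-\eta} &&\text{for }\eta Q\leq r\leq Q.\label{eq:gap}
\end{align}
In particular, $0<E(Q)<\infty$, $E(r)=0$ for $r>Q$, and the zero-error quantum capacity is at most $\eta Q$.
\end{theorem}

\begin{theorem}[Prescribed reliability profiles]\label{thm:shape}
Let $f:[0,1]\to[0,\infty)$ be continuous and nonincreasing, and let $\eta\in(0,1)$. There is a finite-dimensional channel with capacity $Q>0$ such that, for all $x\in[\eta,1]$,
\[
 |E(xQ)-f(x)|\leq\eta,
 \qquad
 E_{\rm sp}(xQ)\leq\frac12\max_{x\leq y\leq1}\Bigl(1-\frac xy\Bigr)f(y)+\eta .
\]
\end{theorem}

Section~\ref{sec:cell} defines the building block of the channel. Sections~\ref{sec:code} and~\ref{sec:converse} give a code and two converse estimates for it. Section~\ref{sec:proofs} assembles the channel and proves both theorems.

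\subsection{Clean and noisy cells}\label{sec:cell}

Let $q$ be an odd prime and $\omega=e^{2\pi\mathrm i/q}$. A qudit has basis $\{|y\rangle:y\in\Fq\}$, with $X|y\rangle=|y+1\rangle$ and $Z|y\rangle=\omega^y|y\rangle$. The operators $V_\beta=XZ^\beta$ satisfy
\begin{equation}\label{eq:weyl}
 V_\beta^q=I,\qquad \overline{V_\beta}=V_{-\beta},\qquad
 V_\beta V_\gamma=\omega^{\beta-\gamma}V_\gamma V_\beta,\qquad
 V_\beta Z^{-v}=\omega^vZ^{-v}V_\beta .
\end{equation}
Hence $V_\beta$ has the simple eigenvalues $\omega^y$, $y\in\Fq$, and $Z^{-v}$ shifts the label $y$ by $v$. To \emph{measure} $V_\beta$ is to output this label. Put $\Gamma=\{1,\dots,(q-1)/2\}$, so that $\beta+\gamma\neq0$ in $\Fq$ for all $\beta,\gamma\in\Gamma$.

A \emph{cell} has positive integer parameters $(a,k,u)$ with $k+2a\leq u\leq2k$ and $q\geq2^{8k}$. Its input consists of a data system $\sy D$ of $a$ qudits and a meter. The meter has two \emph{relay} banks $\sy K^0,\sy K^1$ and two \emph{probe} banks $\sy P^0,\sy P^1$, each of $k$ qudits. The cell draws the following flags independently and uniformly, and gives them to Bob in a classical register $\sy F$:
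\begin{itemize}
\item a coin $b\in\{0,1\}$;
\item directions $\beta^0_l,\beta^1_l,\gamma_l\in\Gamma$ for $1\leq l\leq k$;
\item a matrix $G\in\Fq^{2k\times u}$, among those in which every $u$ rows are linearly independent.
\end{itemize}
A uniform square matrix over $\Fq$ is singular with probability at most $1/(q-1)$, and $4^k/(q-1)\leq1/2$. Therefore
\begin{equation}\label{eq:two}
 \text{the law of $G$ is at most twice the uniform law on $\Fq^{2k\times u}$.}
\end{equation}

The \emph{clean} cell transmits $\sy D$ and $\sy K^b$ and discards $\sy K^{1-b}$. For $c\in\{0,1\}$ and every $l$, it measures $V_{\beta^c_l}$ on qudit $l$ of $\sy P^c$. Let $\sy Y$ consist of the transmitted relay bank and the $2k$ outcomes, so that $|\sy Y|=q^{3k}$. The output is $\sy{DYF}$.

The \emph{noisy} cell runs the clean cell, draws a uniform vector $z\in\Fq^u$ that Bob does not receive, and writes $Gz=(v,w)\in\Fq^k\times\Fq^k$. It then performs two steps.
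\begin{enumerate}
\item[(N1)] For each $l$, apply $V_{\gamma_l}^{v_l}$ to transmitted relay qudit $l$, and add $w_l$ to both probe outcomes of index $l$.
\item[(N2)] Apply to $\sy D$ the Weyl operator $X^{z_1}Z^{z_2}\otimes\dots\otimes X^{z_{2a-1}}Z^{z_{2a}}$.
\end{enumerate}
In particular, a noisy cell is a post-processing of a clean one. For several cells, $\sy D$, $\sy Y$, and $\sy F$ denote the joint registers.

\subsection{The code and its error}\label{sec:code}

\begin{lemma}[Error identification at no cost in rate]\label{lem:code}
Let $m\geq2$ and $g\geq2a$ be integers, and let $k=8mg$ and $u=k+g$. For all sufficiently large $n$, there are a state of the meters of $n$ such cells and a decoder with the following property. Suppose the set $T$ of noisy cells is known to Bob and $|T|\leq(1-1/m)n$. Then the decoder restores all $an$ data qudits exactly, except on an event that is determined by $T$ and the flags and has probability at most $(4/q)^n$.
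\end{lemma}

\begin{proof}
Since $k\geq32$, Lemma~\ref{lem:expander} provides permutations $\pi_1,\dots,\pi_k$ of $[n]$ with
\begin{equation}\label{eq:expansion}
 \partial(S)\geq\tfrac32\,k|S|\bigl(1-|S|/n\bigr)\qquad\text{for all }S\subseteq[n].
\end{equation}
Here $\partial(S)$ counts the pairs $(i,l)$ for which exactly one of $i$ and $\pi_l(i)$ lies in $S$. For every $i$, $l$, and $c\in\{0,1\}$, Alice prepares $\Phi$ on qudit $l$ of $\sy K^c$ in cell $i$ and qudit $l$ of $\sy P^c$ in cell $\pi_l(i)$.

Let $z^{(i)}$ be the hidden vector of cell $i$, with $z^{(i)}=0$ for $i\notin T$, and write $G_iz^{(i)}=(v^{(i)},w^{(i)})$. Fix $(i,l)$. Bob holds relay qudit $l$ of the bank selected by the coin of cell $i$. Its partner was measured in cell $\pi_l(i)$, in a known direction $\beta$ and with some outcome $y$. Bob received $y+w^{(\pi_l(i))}_l$.

That measurement leaves the relay qudit in the eigenvector of $V_{-\beta}$ with eigenvalue $\omega^{-y}$. Let $\gamma$ be the direction $\gamma_l$ of cell $i$. By \eqref{eq:weyl}, step (N1) changes the eigenvalue to $\omega^{-y-(\beta+\gamma)v^{(i)}_l}$. Bob measures $V_{-\beta}$, eliminates $y$, and obtains the \emph{check}
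\begin{equation}\label{eq:check}
 (\beta+\gamma)\,v^{(i)}_l-w^{(\pi_l(i))}_l .
\end{equation}
There are $kn$ checks. Each of the $2kn$ coordinates of the vectors $G_iz^{(i)}$ occurs in exactly one of them, with a nonzero coefficient.

If the linear map from $(z^{(i)})_{i\in T}$ to the checks is injective, Bob solves for the hidden vectors and inverts (N2). It remains to bound the probability of a nonzero kernel element. Let $S=\{i:z^{(i)}\neq0\}\subseteq T$ be the support of a candidate.

Suppose $0<|S|\leq n/4$. Then \eqref{eq:expansion} gives $\partial(S)\geq\frac98k|S|\geq u|S|$. Some $i\in S$ therefore has at least $u$ coordinates whose checks lead to cells outside $S$. If all checks vanish, so do these coordinates of $G_iz^{(i)}$. Any $u$ rows of $G_i$ are independent, so $z^{(i)}=0$, a contradiction. No kernel element has such a support, whatever the flags are.

Suppose $n/4<|S|\leq(1-1/m)n$. Then $\partial(S)\geq\frac{3k}{2m}|S|=12g|S|$. The number of checks involving a cell of $S$ is
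\[
 k|S|+\tfrac12\partial(S)\geq(k+6g)|S| .
\]
Fix the candidate and all flags other than the matrices. For unconstrained uniform matrices, the vectors $G_iz^{(i)}$ with $i\in S$ are independent and uniform, and hence so are these checks. By \eqref{eq:two}, under the actual law they all vanish with probability at most $2^{|S|}q^{-(k+6g)|S|}$. At most $q^{(k+g)|S|}$ candidates have support $S$. The failure probability is thus at most
\[
 \sum_{|S|>n/4}2^{|S|}q^{-5g|S|}\leq4^nq^{-n}.\qedhere
\]
\end{proof}

\subsection{Converse estimates}\label{sec:converse}

In this subsection the cells may have different parameters, with a common $q$. Their joint input is arbitrary and may be entangled with the other systems named. The first lemma is a no-cloning argument of a familiar kind; compare \cite{SSW,KDWW}.

\begin{lemma}[Clean cells]\label{lem:clean}
Let $\sy D_1$ and $\sy D_2$ be disjoint, possibly trivial, subsystems of the data of a collection of clean cells. Then
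\begin{align}
 I(\sy R\rangle\sy D_1\sy{YF})+I(\sy R\rangle\sy D_1\sy D_2\sy{YF})&\leq2\log|\sy D_1|,\label{eq:sum}\\
 I(\sy R\rangle\sy D_1\sy{YF})&\leq\log|\sy D_1|.\label{eq:single}
\end{align}
Every code of rank $d$ for these cells has error at least $\frac12(1-|\sy D|/d)$.
\end{lemma}

\begin{proof}
Form $\sy Y'\sy F'$ from the discarded relay banks, copies of the probe outcomes, and copies of the flags with every coin flipped. The states on $\sy{RDYF}$ and $\sy{RD}\sy Y'\sy F'$ coincide. The dimension bound on conditional mutual information and weak monotonicity give
\[
 H(\sy R|\sy D_1\sy Y'\sy F')+2\log|\sy D_1|\geq H(\sy R|\sy Y'\sy F')\geq-H(\sy R|\sy D_1\sy D_2\sy{YF}).
\]
This is \eqref{eq:sum}. Taking $\sy D_2$ trivial gives \eqref{eq:single}.

For the last claim take $\sy R=\sy M$. Let $J:\sy{DYF}\to\widehat{\sy M}\sy E$ be an isometric dilation of the decoder, and let $J':\sy D\sy Y'\sy F'\to\widehat{\sy M}'\sy E'$ be a copy. On $\sy{MDYF}\sy Y'\sy F'$ define the contractions $C=\langle\Phi|_{\sy M\widehat{\sy M}}J$ and $C'=\langle\Phi|_{\sy M\widehat{\sy M}'}J'$. If the code has error $\varepsilon$, both $C^\dagger C$ and $C'^\dagger C'$ have expectation $1-\varepsilon$. Hence
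\[
 2(1-\varepsilon)\leq\|C^\dagger C+C'^\dagger C'\|
 =\left\|\begin{pmatrix}CC^\dagger&CC'^\dagger\\C'C^\dagger&C'C'^\dagger\end{pmatrix}\right\|
 \leq1+\|CC'^\dagger\| .
\]
For a basis $\{|x\rangle\}$ of $\sy D$, the maps $J_x=J|x\rangle$ and $J'_x=J'|x\rangle$ are isometries on disjoint systems, and
\[
 CC'^\dagger=\sum_x(J'_x)^\dagger\,\bigl(\langle\Phi|_{\sy M\widehat{\sy M}}\,|\Phi\rangle_{\sy M\widehat{\sy M}'}\bigr)\,J_x .
\]
The middle factor is $1/d$ times the identification of $\widehat{\sy M}$ with $\widehat{\sy M}'$. Thus $\|CC'^\dagger\|\leq|\sy D|/d$.
\end{proof}

The second lemma shows that when all cells are noisy, their data is almost as good as erased. This remains true when Bob holds a quantum side system $\sy S$, whose size enters the bound only after division by $t$.

\begin{lemma}[Noisy cells]\label{lem:noisy}
Let $t\geq1$ be an integer, and consider cells with $u_i\geq k_i+2a_it$ for all $i$. For every joint state of $\sy{RS}$ and the cell inputs, let $\rho$ be the output when all cells are noisy and $\sigma$ the output when all are clean. Then
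\[
 I(\sy R\rangle\sy{SDYF})_\rho\leq I(\sy R\rangle\sy{SYF})_\sigma+\frac1t\Bigl(8\sum_ik_i+2\log|\sy{SD}|\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the state obtained by performing (N1), omitting (N2), and storing all hidden vectors in a classical register $\sy Z$. Split the first $2a_it$ coordinates of $z^{(i)}$ into $t$ consecutive blocks of length $2a_i$. Let $\sy L_\nu$ collect block $\nu$ of every cell, and put $\sy L=\sy L_1\cdots\sy L_t$. Step (N2) uses $\sy L_1$ as its Weyl label. Write
\[
 \delta(\sy L|\sy C)=\log|\sy L|-H(\sy L|\sy C)_\tau,
 \qquad \mu=I(\sy Z;\sy R|\sy{SYF})_\tau\geq0,
\]
and define $\delta(\sy L_\nu|\sy C)$ in the same way.

Lemma~\ref{lem:collision} gives $\delta(\sy L|\sy{YF})\leq8\sum_ik_i$. By the chain rule,
\begin{align}
 \delta(\sy L|\sy{RSDYF})
 &=\delta(\sy L|\sy{YF})+I(\sy L;\sy S|\sy{YF})_\tau+I(\sy L;\sy R|\sy{SYF})_\tau+I(\sy L;\sy D|\sy{RSYF})_\tau\notag\\
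 &\leq8\sum_ik_i+2\log|\sy S|+\mu+2\log|\sy D| .\label{eq:chain}
\end{align}
Permute the blocks of every $z^{(i)}$ together with the matching column blocks of $G_i$. This preserves their joint law and the products $G_iz^{(i)}$, and it only relabels $\sy F$. So $\delta(\sy L_\nu|\sy{RSDYF})$ does not depend on $\nu$. Subadditivity of conditional entropy now yields
\begin{equation}\label{eq:dilute}
 \delta(\sy L_1|\sy{RSDYF})\leq\frac1t\,\delta(\sy L|\sy{RSDYF}).
\end{equation}

The left side is the relative entropy of $\tau_{\sy L_1\sy{RSDYF}}$ with respect to $(I/|\sy L_1|)\otimes\tau_{\sy{RSDYF}}$. Apply (N2), controlled on $\sy L_1$, and discard $\sy L_1$. The first state becomes $\rho$. By the Weyl twirl, the second becomes $(I/|\sy D|)\otimes\rho_{\sy{RSYF}}$. Data processing gives
\begin{equation}\label{eq:pad}
 I(\sy R;\sy D|\sy{SYF})_\rho\leq\log|\sy D|-H(\sy D|\sy{RSYF})_\rho\leq\delta(\sy L_1|\sy{RSDYF}).
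\end{equation}

Finally, $\rho$ and $\tau$ agree on $\sy{RSYF}$. Given $\sy{ZF}$, step (N1) is a known unitary on $\sy Y$, and undoing it leaves $\sy Z$ independent of the rest. Hence $H(\sy R|\sy{SYF})_\rho=H(\sy R|\sy{SYF})_\sigma+\mu$, and
\[
 I(\sy R\rangle\sy{SDYF})_\rho=I(\sy R\rangle\sy{SYF})_\sigma-\mu+I(\sy R;\sy D|\sy{SYF})_\rho .
\]
Insert \eqref{eq:chain}--\eqref{eq:pad} and drop the term $-\mu+\mu/t\leq0$.
\end{proof}

\subsection{The channel and the proofs of the theorems}\label{sec:proofs}

Fix an integer $m\geq2$ and numbers
\begin{equation}\label{eq:lambda}
 \lambda_1\geq\dots\geq\lambda_m,\qquad(1-1/m)\lambda_m>h(1/m).
\end{equation}
Starting from $k_0=0$, define the cell of \emph{type} $j=1,\dots,m$ by
\begin{equation}\label{eq:params}
 a_j=j,\qquad t_j=1+2m+6k_{j-1},\qquad g_j=2jt_j,\qquad k_j=8mg_j,\qquad u_j=k_j+g_j .
\end{equation}
Choose a prime $q$ with $\Delta:=\log q\geq\max\{8k_m,\lambda_1+2\}$.

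The input space of $\N$ is the direct sum of the input spaces of the $m$ types. The channel measures the type $j$ and runs that cell, which is noisy with probability $2^{-\lambda_j}$ and clean otherwise. Bob receives the type, the status (clean or noisy), and the cell output. Higher types carry more data and are noisy at least as often. The growth in \eqref{eq:params} keeps the meters of low types from being of much help to noisy cells of high types.

\begin{proposition}\label{prop:master}
The channel $\N$ has capacity $Q=m\Delta$. For all $1\leq j\leq m$, $\alpha\in(0,1)$, and $n,d\geq1$,
\begin{align}
 E(r)&\geq(1-1/m)\lambda_j-h(1/m)\quad\text{if }r\leq j\Delta,\label{eq:a}\\
 E(r)&\leq\lambda_j\quad\text{if }r>j\Delta,\label{eq:b}\\
 sQ_\alpha&\leq\max_{1\leq j'\leq m}\min\{sj'\Delta,\lambda_{j'}/2\}+s\Delta/2,\label{eq:c}\\
 \varepsilon_n(d)&\geq\tfrac12\bigl(1-2^{nQ}/d\bigr).\label{eq:d}
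\end{align}
\end{proposition}

\begin{proof}
\emph{Achievability.} Alice uses type $j$ throughout, prepares the meters as in Lemma~\ref{lem:code}, and sends half of a maximally entangled state of rank $q^{jn}$ as data. At most $2^{nh(1/m)}$ subsets of $[n]$ have more than $(1-1/m)n$ elements. For large $n$ the error is therefore at most
\begin{equation}\label{eq:error}
 2^{nh(1/m)}\,2^{-(1-1/m)\lambda_jn}+(4/q)^n .
\end{equation}
Since $4/q\leq2^{-\lambda_1}$, this proves \eqref{eq:a}. With \eqref{eq:lambda} it also gives $Q\geq m\Delta$.

\emph{Capacity.} Take any input to $n$ uses and condition on the measured types $j_1,\dots,j_n$. Let $I(T)$ be the coherent information of the conditional state when $T$ is the set of noisy cells. By data processing, $I(T)$ does not increase when $T$ grows. The total data dimension is at most $q^{mn}$, so \eqref{eq:single} gives $I(T)\leq I(\varnothing)\leq nm\Delta$. By \eqref{eq:flag}, $Q=m\Delta$. Likewise, the noise can be absorbed into the decoder, so the last claim of Lemma~\ref{lem:clean} applies for every choice of types and of $T$. Averaging proves \eqref{eq:d}.

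\emph{Noise on all high types.} For $0\leq\ell\leq m$, let $T_\ell=\{i:j_i>\ell\}$, and let $\sy D_1$ be the data of the cells outside $T_\ell$. Let $\sigma$ be the conditional output when all $n$ cells are clean. We claim that
\begin{equation}\label{eq:high}
 I(T_\ell)\leq I(\sy R\rangle\sy D_1\sy{YF})_\sigma+n\Delta .
\end{equation}
This is trivial if $T_\ell$ is empty. Otherwise, fix the flags of the cells outside $T_\ell$, and let $\sy S$ consist of their data and meter outputs. Apply Lemma~\ref{lem:noisy} to the cells of $T_\ell$ with $t=t_{\ell+1}$, which is allowed because the $t_j$ increase. Each of the $n$ cells contributes at most $(m+3k_\ell)\Delta$ to $\log|\sy{SD}|$. The remainder in that lemma is thus at most
\[
 \frac n{t_{\ell+1}}\bigl(8k_m+2(m+3k_\ell)\Delta\bigr)\leq n\Delta .
\]
Averaging over the fixed flags proves \eqref{eq:high}. Together with \eqref{eq:single} and \eqref{eq:sum}, it gives
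\begin{equation}\label{eq:both}
 I(T_\ell)\leq n(\ell+1)\Delta,
 \qquad
 I(T_\ell)+I(\varnothing)\leq2\Delta\sum_{i\notin T_\ell}j_i+n\Delta .
\end{equation}

\emph{Converse for the exponent.} Let $\N'$ be $\N$ with all types $j,\dots,m$ made noisy with certainty. The first bound in \eqref{eq:both}, with $\ell=j-1$, shows that $Q(\N')\leq j\Delta$. For $r>j\Delta$, \eqref{eq:weak} then keeps the error over $\N'^{\otimes n}$ bounded away from zero for large $n$, uniformly over codes of rank at least $2^{nr}$. The map $\N-2^{-\lambda_j}\N'$ is completely positive, because $\lambda_j\geq\dots\geq\lambda_m$. So the error of any code over $\N^{\otimes n}$ is at least $2^{-n\lambda_j}$ times its error over $\N'^{\otimes n}$. This proves \eqref{eq:b}.

\emph{R\'enyi coherent information.} Since $j\Delta$ increases with $j$ and $\lambda_j$ does not, there is an $\ell\in\{0,\dots,m\}$ such that $sj\Delta\leq\lambda_j/2$ exactly for $j\leq\ell$. Given the types, monotonicity of $I(T)$ yields
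\[
 \mathbb E_T\,2^{-sI(T)}\geq2^{-sI(\varnothing)},
 \qquad
 \mathbb E_T\,2^{-sI(T)}\geq2^{-\sum_{i\in T_\ell}\lambda_{j_i}}\,2^{-sI(T_\ell)} .
\]
Take the geometric mean and use the second bound in \eqref{eq:both}:
\[
 -\log\mathbb E_T\,2^{-sI(T)}
 \leq\sum_{i\in T_\ell}\frac{\lambda_{j_i}}2+\sum_{i\notin T_\ell}sj_i\Delta+\frac{sn\Delta}2
 =\sum_{i=1}^n\min\Bigl\{sj_i\Delta,\frac{\lambda_{j_i}}2\Bigr\}+\frac{sn\Delta}2 .
\]
For every sequence of types, this is at most $n$ times the right side of \eqref{eq:c}. The second relation in \eqref{eq:flag} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Choose $m>1/\eta$ with $(1-1/m)\lambda-h(1/m)\geq(1-\eta)\lambda$, and set every $\lambda_j=\lambda$. Then \eqref{eq:jump} follows from \eqref{eq:a} with $j=m$ and \eqref{eq:b} with $j=1$. Inequality \eqref{eq:d} gives \eqref{eq:onemore}. By \eqref{eq:c}, $s(Q_\alpha-\eta Q)\leq\lambda/2$, while $s(Q_\alpha-Q)\leq0$. Adding these with weights $\theta=(1-r/Q)/(1-\eta)$ and $1-\theta$ proves \eqref{eq:gap}.
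\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Take $m>1/\eta$ and $\lambda_j=f(j/m)+3h(1/m)$, which satisfy \eqref{eq:lambda}. For $x\in[\eta,1]$, let $j=\lceil mx\rceil\geq2$. Using \eqref{eq:a} with $j$ and \eqref{eq:b} with $j-1$, we get
\[
 \Bigl(1-\frac1m\Bigr)f\Bigl(\frac jm\Bigr)\leq E(xQ)\leq f\Bigl(\frac{j-1}m\Bigr)+3h\Bigl(\frac1m\Bigr).
\]
Both sides tend to $f(x)$ uniformly as $m\to\infty$.

Next subtract $sxQ$ from \eqref{eq:c} and maximize over $s>0$ for each type:
\[
 E_{\rm sp}(xQ)\leq\max_{1\leq j\leq m}\frac{\lambda_j}2\Bigl(1-\frac{x-1/(2m)}{j/m}\Bigr)_+ .
\]
A nonzero term has $y=j/m\geq\eta/2$, so its bracket is at most $(1-x/y)_++1/(m\eta)$. Hence
\[
 E_{\rm sp}(xQ)\leq\frac12\max_{x\leq y\leq1}\Bigl(1-\frac xy\Bigr)f(y)+\frac32h\Bigl(\frac1m\Bigr)+\frac{f(0)+3}{2m\eta}.
\]
Every sufficiently large $m$ gives both claims.
\end{proof}

\begin{remark}[A capacity plateau]
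Keep the cells of Theorem~\ref{thm:jump} and let their common noise probability $p$ vary. Increasing $p$ is a post-processing, so the capacity equals $m\Delta$ for every $p\in[0,2^{-\lambda}]$. At $p=1$ it is at most $\Delta$, by \eqref{eq:both}. For small $\lambda$, nearly all data systems can thus suffer a uniformly random Weyl error with no loss of capacity.
\end{remark}

\subsection{Transmission of arbitrary states}

The code of Lemma~\ref{lem:code} does not depend on the data. Its overall action on the data is $(1-\varepsilon)\id+\varepsilon\mathcal E$ for some channel $\mathcal E$, with $\varepsilon$ at most \eqref{eq:error}. The same error bound therefore holds for every pure input, with any reference system. Conversely, a transmission code yields a generation code of the same rank and no larger error. Both theorems consequently hold for entanglement transmission and strong subspace transmission as well. The decoder needs only single-qudit Weyl measurements, Gaussian elimination over $\Fq$, and Weyl corrections, and Bob knows when identification has failed.

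\section{Hypothesis-testing bounds}\label{sec:testing}

For any source with output $\rho_{\sy R\sy B^n}$ and any integer $d\geq1$, Cheng \cite[Theorem~4.1]{Cheng} (see also \cite{CW}) proves that some code of rank $d$ has error at most
\[
 w_\rho(d)=\min_{0\leq\Pi\leq I}\Bigl\{\Tr[\rho_{\sy R\sy B^n}(I-\Pi)]+d\,\Tr[(I_{\sy R}\otimes\rho_{\sy B^n})\Pi]\Bigr\}.
\]
This bound involves no R\'enyi order. It nevertheless misses the jump for every choice of source.

\begin{proposition}\label{prop:testing}
For the channel of Theorem~\ref{thm:jump}, every $n$, every source, and every integer $1\leq d\leq2^{nQ}$,
\[
 w_\rho(d)\geq\tfrac18\,d\,2^{-nQ}.
\]
In particular, $w_\rho(2^{nQ})\geq1/8$, although $\varepsilon_n(2^{nQ})$ decays exponentially.
\end{proposition}

\begin{proof}
Put $d'=2^{nQ+1}$. The definition gives $w_\rho(d')\leq(d'/d)\,w_\rho(d)$. The cited theorem and \eqref{eq:onemore} give $w_\rho(d')\geq\varepsilon_n(d')\geq1/4$.
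\end{proof}

\begin{remark}
For $2\leq d\leq|\sy R|$, \cite[Theorems~3.1 and~4.1]{Cheng} also give sharper R\'enyi and trace-minimum bounds. They depend on $d$ through the factor $d|\sy R|-1$ and grow at most in proportion to it, so doubling $d$ multiplies them by at most three. At $d=2^{nQ}$ they are therefore at least $1/12$ whenever $|\sy R|\geq2d$. We make no claim about them when $|\sy R|<2d$, where random coding removes less than one qubit from the source.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

A finite-dimensional channel can have a finite positive error exponent at its quantum capacity. Hence quantum communication has no straight-line bound, and no constant multiple of $E_{\rm sp}$ bounds the reliability function near capacity, even if the constant may depend on the channel and the reliability function is finite there. Theorem~\ref{thm:shape} further rules out any universal restriction on continuous profiles, beyond monotonicity, that survives uniform limits away from rate zero.

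The dimensions in our construction are very large, and we have not tried to reduce them. We also prove no upper bound on $E(r)$ for $r\leq Q/m$. It remains open whether a jump can occur when the zero-error capacity is exactly zero.

\appendix
\section{Auxiliary lemmas}\label{app}

\subsection{Expansion}

Friedman's theorem \cite[Theorem~1.1]{Friedman} states the following. Fix $k\geq2$ and $\epsilon>0$, and let $P_1,\dots,P_k$ be independent uniform $n\times n$ permutation matrices. With probability tending to one as $n\to\infty$, the matrix $A=\sum_l(P_l+P_l^{\mathsf T})$ has norm at most $2\sqrt{2k-1}+\epsilon$ on the orthogonal complement of the constant vectors.

\begin{lemma}\label{lem:expander}
For $k\geq32$ and all sufficiently large $n$, there are permutations satisfying \eqref{eq:expansion}.
\end{lemma}

\begin{proof}
Since $2\sqrt{2k-1}<k/2$, we can choose permutations for which that norm is at most $k/2$. Then
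\[
 \partial(S)=\mathbf 1_S^{\mathsf T}(2kI-A)\mathbf 1_S\geq\bigl(2k-\tfrac k2\bigr)|S|\bigl(1-|S|/n\bigr).\qedhere
\]
\end{proof}

\subsection{The collision estimate}

The proof below bounds an entropy by an average purity, as in \cite{SS}.

\begin{lemma}\label{lem:collision}
The state $\tau$ in the proof of Lemma~\ref{lem:noisy} satisfies $H(\sy L|\sy{YF})_\tau\geq\log|\sy L|-8\sum_ik_i$.
\end{lemma}

\begin{proof}
Call a map on one qudit \emph{elementary} if it is a unitary conjugation $\Ad U$ or the map $\mathcal T(\xi)=\Tr[\xi]\,I$. Say that a map $\mathcal S$ on several qudits has \emph{weight at most $\kappa$} if it is dominated, in the completely positive order, by a nonnegative combination of tensor products of elementary maps with coefficients summing to at most $\kappa$. Such bounds add under sums, multiply under tensor products, and are unchanged by subsequent single-qudit unitaries. A tensor product of elementary maps sends each state to an operator at most $I$. Hence weight at most $\kappa$ implies $\Tr[\xi\,\mathcal S(\xi)]\leq\kappa$ for all states $\xi$.

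Let $\Lambda_\beta=\frac1q\sum_{x\in\Fq}\Ad V_\beta^x$ be the dephasing map in the eigenbasis of $V_\beta$, and let $\Lambda$ be its average over $\beta\in\Gamma$. Up to phases, the operators $V_\beta^x$ with $x\neq0$ and $\beta\in\Gamma$ are distinct Weyl operators. The sum of all $q^2$ Weyl conjugations is $q\mathcal T$. Thus $\Lambda$ is dominated by $\frac1q\id+\frac1{|\Gamma|}\mathcal T$, and it has weight at most $4/q$.

Fix the coins, and let $\xi$ be the input marginal on the probes and the transmitted relay banks. In one cell, let $\mathcal P$ be the channel that measures the probes, and let $U(v,w)$ be the unitary on $\sy Y$ in (N1). The map $(v,w)\mapsto U(v,w)$ is a representation of $\Fq^{2k}$.

Given all flags, expand $\Tr\tau_{\sy{LY}}^2$ over two independent choices of the hidden vectors. Only pairs with equal values of $\sy L$ contribute, and such pairs have probability $1/|\sy L|$. Conditioned on this event, their differences $\zeta_i$ are independent and uniform on coordinate subspaces of dimension $u_i-2a_it\geq k_i$. Averaging over the flags other than the coins gives
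\[
 \mathbb E\Tr\tau_{\sy{LY}}^2=\frac1{|\sy L|}\Tr\Bigl[\xi\,\Bigl(\bigotimes_i\mathcal S_i\Bigr)(\xi)\Bigr],
 \qquad
 \mathcal S_i=\mathbb E\bigl[\mathcal P^*\circ\Ad U(G_i\zeta_i)\circ\mathcal P\bigr].
\]

Consider one cell and drop its index. By \eqref{eq:weyl}, the map $\mathcal P^*\circ\Ad U(v,w)\circ\mathcal P$ acts as $\Ad V_{\gamma_l}^{v_l}$ on relay qudit $l$, and as $\Ad Z^{-w_l}\circ\Lambda_{\beta^c_l}$ on qudit $l$ of $\sy P^c$. For fixed $w$, averaging the probe directions gives weight at most $(4/q)^{2k}$ on the probes.

The vector $G\zeta$ is independent of the directions. By \eqref{eq:two}, its law is at most $q^{-k}$ times the point mass at zero plus twice the uniform law. The point mass gives the identity on the relays. Under the uniform law, $v$ is independent of $w$, and averaging $v$ and the $\gamma_l$ gives $\Lambda^{\otimes k}$ on the relays. So $\mathcal S$ has weight at most
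\[
 q^{-k}(4/q)^{2k}+2(4/q)^{3k}\leq2^{8k}q^{-3k}.
\]

It follows that $\mathbb E\Tr\tau_{\sy{LY}}^2\leq2^{8\sum_ik_i}/|\sy{LY}|$ for every value of the coins. The inequality $H(\tau)\geq-\log\Tr\tau^2$ and Jensen's inequality give $H(\sy{LY}|\sy F)\geq\log|\sy{LY}|-8\sum_ik_i$. Subtracting $H(\sy Y|\sy F)\leq\log|\sy Y|$ proves the lemma.
\end{proof}

\end{document}
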